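\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\big\langle #1\big\rangle}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\allowdisplaybreaks

\title{A local limit theorem for the multinomial distribution\\
with sharp dependence on the order and the dimension}
\author{Claude}
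\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The local limit theorem of \citet{SF} and \citet{Ouimet} gives two corrections to the
normal approximation of multinomial probabilities, for a fixed number of cells with fixed
weights. We prove an expansion with any number $r$ of terms, whose remainder bound holds at
every lattice point and contains only an absolute constant. Let $\lambda$ be the smallest
expected count and let $6\sigma^2$ be the sum of the reciprocal expected counts. For three or
more cells, $\sigma^2\le\lambda$ and $r\le c\lambda$, we determine the total error of the
expansion up to a factor $C^r$: it is $\eps^r/(1+\eps)$, where
$\eps^2=\sigma^2/r+r/\lambda$. When $r^2=o(\lambda\sigma^2)$, we find its exact asymptotics.
For $N$ trials and $m\le cN^{2/3}$ equiprobable cells, a suitable truncation has error
$e^{-cN/m}$. If $\sqrt N\ll m\ll N^{2/3}$, the error has a cutoff at
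$r=e\sigma^2-\log\sigma^2$, with a bounded window and an explicit profile. If
$m\ge CN^{2/3}$, every corrected density is far in $L^1(\R^{m-1})$ from all probability
densities.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $N,d\ge1$ be integers, let $m=d+1$, and let $p_1,\dots,p_m$ be positive weights with sum
one. We complete $k\in\Z^d$ by $k_m=N-k_1-\dots-k_d$. The multinomial mass function is
\[
 p_N(k)=N!\prod_{i=1}^m\frac{p_i^{k_i}}{k_i!},
\]
with the value zero if some $k_i$ is negative. Put
\[
 a_i=(Np_i)^{-1/2},\qquad x_i=x_i(k)=a_i(k_i-Np_i),\qquad 1\le i\le m.
\]
The vector $x$ belongs to $\cH=\{x\in\R^m:\sum_i\sqrt{p_i}\,x_i=0\}$. If $\phi$ is the
standard normal density, then the normal density on $\R^d$ with the mean and covariance of
$p_N$ is
\[
 \varphi(k)=\sqrt{2\pi N}\prod_{i=1}^m a_i\phi(x_i).
\]
We study the expansion of $R=p_N/\varphi$ when the dimension, the weights and the number of
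terms may all vary with $N$. Its accuracy turns out to be governed by the two numbers
\[
 \lambda=N\min_ip_i,\qquad \sigma^2=\frac16\sum_{i=1}^m\frac1{Np_i}.
\]
For equiprobable cells, $\lambda=N/m$ and $\sigma^2=m^2/(6N)$. The results are stated in
Section~\ref{sec:main}, applied in Section~\ref{sec:applications} and proved in
Section~\ref{sec:proofs}.

\begin{remark}
The positive constants $c,C$ may change from line to line. Unless a dependence is indicated,
they are absolute, as are the constants in $O(\cdot)$ and $\asymp$. In particular, they do not
depend on the number of terms. We write $\av{h}=\sum_{k\in\Z^d}\varphi(k)h(k)$, so that
$\av{Rh}=\EE h(K)$ for $K$ with mass function $p_N$. The variable $Z$ is standard normal,
$G$ is a standard normal vector in $\cH$, and the Hermite polynomials are given by
$e^{ty-t^2/2}=\sum_jH_j(y)t^j/j!$.
\end{remark}

\section{Main result}\label{sec:main}

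For a fixed lattice distribution, local expansions of each fixed order are classical; see
\citet[Theorem~22.1]{BR}. In the multinomial case, the term of order $N^{-1/2}$ was made
explicit by \citet{Arenbaev} and the term of order $N^{-1}$ by \citet{SF}.
\citet[Theorem~2.1]{Ouimet} obtained both from Stirling's formula, with remainder
$O_{d,p,\eta}((1+\|x\|_1)^9N^{-3/2})$ on the set $\max_i|a_ix_i|\le\eta N^{-1/3}$, $\eta<1$.
Recently, \citet{Elezovic} found all the coefficients in closed form when the displacements
$k_i-Np_i$ are bounded, $d$ is fixed and the weights stay in a compact subset of the open
simplex. None of these statements is uniform in the dimension or in the order.

In growing dimension, the importance of $d^2/N$ is well known from \citet{Portnoy}, and for the
multinomial distribution from \citet{Carter} and \citet[Lemma~3.1]{Ouimet}. The same ratio
governs the Laplace expansion of \citet{Kat24} and the saddle point approximation of
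\citet{Kat25}. For Laplace integrals, \citet{KK} reach larger dimensions by expanding the
logarithm. Here we keep the classical form, a normal density times a polynomial, and pass
beyond $d\asymp\sqrt N$ by letting the number of terms grow.

Let $\beta_l=B_{2l}/(2l(2l-1))$, where the $B_{2l}$ are the Bernoulli numbers. For $j\ge1$, set
\[
 \ell_j(y)=(-1)^{j+1}\bigg\{\frac{y^{j+2}}{(j+1)(j+2)}-\frac{y^j}{2j}
 +\sum_{1\le l\le(j+2)/4}\beta_l\binom{j-2l}{2l-2}y^{j-4l+2}\bigg\}.
\]
Thus $\ell_1(y)=(y^3-3y)/6$ and $\ell_2(y)=-(y^4-3y^2+1)/12$, and $\ell_j$ has the parity of
$j$. Define polynomials $Q_j$ by the identity of formal power series
\begin{equation}\label{eq:Q}
 \sum_{j\ge0}Q_j(x)t^j=\exp\bigg\{\sum_{j\ge1}t^j\sum_{i=1}^ma_i^j\ell_j(x_i)
 +\sum_{l\ge1}\beta_l\Big(\frac{t^2}N\Big)^{2l-1}\bigg\}.
\end{equation}
Each $Q_j$ is $N^{-j/2}$ times a polynomial that does not depend on $N$. For $r\ge1$, the
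expansion with $r$ terms is $S_r=Q_0+\dots+Q_{r-1}$.

\begin{theorem}[Local limit theorem]\label{thm:local}
Let
\[
 W=\sum_{i=1}^ma_i\ell_1(x_i),\qquad V=\sum_{i=1}^ma_i^2(1+x_i^4),\qquad
 \tau_r=\frac{|W|}r+\sqrt{\frac Vr}+\sqrt{\frac r\lambda}.
\]
For all $N,d,r\ge1$, all weights and all $k\in\Z^d$,
\begin{equation}\label{eq:local}
 |R-S_r|\le(C\tau_r)^r+R\,\ind_{\{\tau_r>1/4\}}.
\end{equation}
\end{theorem}

We have $Q_1=W$ and $Q_2=W^2/2+\sum_ia_i^2\ell_2(x_i)+1/(12N)$, so $S_3$ is the expansion of
\citet{SF} and \citet{Ouimet}. Fix $d$, $p$ and $r$. If $\max_i|a_ix_i|\le N^{-1/3}$, then
$|W|\le1/6+o(1)$ and $V=o(1)$, so the indicator in \eqref{eq:local} vanishes for large $N$.
Also $\tau_r=O_{d,p,r}((1+\|x\|_1)^3N^{-1/2})$. The case $r=3$ therefore contains Theorem~2.1
of \citet{Ouimet}.

The absolute value in $\tau_r$ is taken after summing over the cells. The resulting
cancellation gives the correct size for the total error
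\[
 \cE_r=\sum_{k\in\Z^d}|p_N(k)-\varphi(k)S_r(x(k))|=\av{|R-S_r|},
\]
which we express in terms of
\[
 \eps_r=\Big(\frac{\sigma^2}r+\frac r\lambda\Big)^{1/2}.
\]

\begin{theorem}[Two-sided bound]\label{thm:two}
There are absolute constants $c_0,c,C>0$ such that, whenever $\sigma^2\le\lambda$ and
$1\le r\le c_0\lambda$,
\[
 \cE_r\le\frac{(C\eps_r)^r}{1+\eps_r}.
\]
If in addition $\min_ip_i\le1/3$, as is always the case for $d\ge2$, then
\[
 \cE_r\ge\frac{(c\eps_r)^r}{1+\eps_r}.
\]
\end{theorem}

The lower bound holds for each individual choice of $(N,p,r)$. It needs some condition on the
weights, since the odd terms vanish for the symmetric binomial distribution.

The number $6\lambda\sigma^2=\sum_i(\min_jp_j)/p_i$ is an effective number of small cells, and
equals $m$ in the equiprobable case. When it is large compared with $r^2$, the error can be
found exactly. Let
\[
 \cM_r(\sigma)=\EE\bigg|e^{\sigma Z-\sigma^2/2}-\sum_{j<r}\frac{\sigma^j}{j!}H_j(Z)\bigg|,
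 \qquad
 \Omega_r(\sigma)=\frac1{\sqrt{r+\sigma^2}}\Big(\frac{e\sigma^2}r\Big)^{r/2}.
\]

\begin{theorem}[Exact asymptotics]\label{thm:exact}
Let $(N,d,p,r)$ vary in any way such that $\sigma^2\le\lambda$ and
$r^2/(\lambda\sigma^2)\to0$. Then
\[
 \cE_r\sim\cM_r(\sigma)\asymp\Omega_r(\sigma).
\]
If also $r\to\infty$, then $\cE_r\sim(2/\pi)^{3/2}\,\Omega_r(\sigma)$.
\end{theorem}

The last result explains the condition $\sigma^2\le\lambda$. In it, $\varphi S_r$ is regarded as
a function on $\R^d$.

\begin{theorem}[Breakdown]\label{thm:break}
For all $d\ge2$, all $N,j\ge1$ and all weights,
\[
 \int_{\R^d}|\varphi S_{j+1}|\ge(c\eps_j)^j\ge c^j\Big(\frac{\sigma^2}\lambda\Big)^{j/4}
 \ge c^j\Big(\frac{m^3}{6N^2}\Big)^{j/4}.
\]
\end{theorem}

\section{Applications}\label{sec:applications}

We give two consequences: an exponentially accurate approximation of all multinomial
probabilities, and the number of terms at which the expansion starts to work. In this section,
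$C_1\ge1$ is an admissible constant in the upper bound of Theorem~\ref{thm:two}, and
$c_1=\min\{c_0,1/(8C_1^2)\}$. That theorem gives
\begin{equation}\label{eq:geometric}
 \cE_r\le2^{-r}\qquad\text{if }\quad 8C_1^2\sigma^2\le r\le c_1\lambda.
\end{equation}

\subsection{Exponentially accurate probabilities}

\begin{corollary}\label{cor:exp}
If $\lambda\ge C$, $\sigma^2\le c\lambda$ and $r=\lfloor c_1\lambda\rfloor$, then
\[
 \sup_{A\subseteq\Z^d}\Big|\PP(K\in A)-\sum_{k\in A}\varphi(k)S_r(x(k))\Big|\le e^{-c\lambda}.
\]
If $d\ge2$, the supremum is at least $e^{-C\lambda}$ for every choice of $r\le c_0\lambda$.
\end{corollary}

\begin{proof}
The supremum lies between $\cE_r/2$ and $\cE_r$. The upper bound follows from
\eqref{eq:geometric}. For the lower bound, Theorem~\ref{thm:two} gives
$\cE_r\ge\frac12(c^2r/\lambda)^{r/2}$, and $y\log(c^2y)$ is bounded below on $(0,\infty)$.
\end{proof}

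If $\min_ip_i\ge\theta/m$, the corollary applies for $m\le c_\theta N^{2/3}$ and gives the error
$e^{-c\theta N/m}$. On the other hand, if $m\ge CN^{2/3}$, Theorem~\ref{thm:break} shows that
for every $r\ge2$ the function $\varphi S_r$ is at $L^1(\R^d)$ distance at least $2^{r-1}-1$
from every probability density.

\subsection{A cutoff in the number of terms}

For fixed $r$ we have $\eps_r\asymp_r\sigma$, because $1/\lambda\le6\sigma^2$. Under the
assumptions of Theorem~\ref{thm:two}, a fixed number of terms is thus asymptotically accurate if
and only if $\sigma\to0$. For instance, with equiprobable cells, $m\to\infty$ and $m^2=o(N)$,
Theorem~\ref{thm:exact} gives
\[
 \cE_3\sim\frac{\EE|H_3(Z)|}6\,\sigma^3
 =\frac{1+4e^{-3/2}}{3\sqrt{2\pi}}\Big(\frac{m^2}{6N}\Big)^{3/2}.
\]
When $\sigma\to\infty$, the first corrections make the approximation worse, and later ones
repair it abruptly.

\begin{corollary}\label{cor:cutoff}
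Suppose that $\sigma\to\infty$, $\sigma^2=o(\lambda)$ and $2\le r\le c_1\lambda$. Write
$r=e\sigma^2-\log\sigma^2+\delta$. Then $\cE_r\to\infty$ if $\delta\to-\infty$, and $\cE_r\to0$
if $\delta\to+\infty$. If $\delta$ stays bounded, then
\[
 \cE_r\sim\Big(\frac2\pi\Big)^{3/2}\frac{e^{-\delta/2}}{\sqrt{1+e}}.
\]
\end{corollary}

\begin{proof}
Along a subsequence with $r\ge8C_1^2\sigma^2$, we have $\delta\to+\infty$, and $\cE_r\to0$ by
\eqref{eq:geometric}. So assume $r<8C_1^2\sigma^2$. Then Theorem~\ref{thm:exact} applies, and
\[
 2\log\Omega_r(\sigma)=g(r)-\log\sigma^2-\log(1+r/\sigma^2),\qquad g(r)=r\log(e\sigma^2/r).
\]
Since $g(e\sigma^2+y)=-y+O(y^2/\sigma^2)$ for $|y|\le\sigma^2$, this equals
$-\delta-\log(1+e)+o(1)$ for bounded $\delta$. The other two cases follow because $g$ increases
on $(0,\sigma^2]$ and decreases afterwards, $g(2)=2\log\sigma^2+O(1)$, and
$\log(1+r/\sigma^2)$ is bounded.
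\end{proof}

\subsection{Other potential applications}

Corollary~\ref{cor:exp} puts no condition on $A$, so it covers the rejection regions of
goodness-of-fit tests with many cells. Replacing the lattice sum by an integral over such a
region is a separate problem, which we do not treat. Numerical use would also require values for
the absolute constants. Finally, Theorem~\ref{thm:break} concerns an integral: we prove no lower
bound for the lattice sum $\cE_r$ when $\sigma^2>\lambda$ or $r>c_0\lambda$.

\section{Proofs}\label{sec:proofs}

We write $\tau=\tau_r$, $\eps=\eps_r$ and $\Omega=\Omega_r(\sigma)$. As in \citet{Ouimet}, the
starting point is Stirling's formula. We insert a complex parameter into it, so that one Cauchy
estimate controls all the terms.

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Let $s_r(z)=\sum_{l=1}^r\beta_lz^{2l-1}$. Euler's formula for the Bernoulli numbers gives
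$|\beta_l|\le(2l-2)!/(12(2\pi)^{2l-2})$. For $2\le l\le r$ it follows that
$|\beta_lz^{2l-1}|\le|z|^3(r|z|/\pi)^{2l-4}$. Hence
\begin{equation}\label{eq:sr}
 s_r(z)=z/12+O(|z|^3),\qquad r|z|\le1.
\end{equation}
The error in Stirling's series is at most the first omitted term \citep[6.1.42]{AS}, so for
$n\ge1$,
\begin{equation}\label{eq:stirling}
 \big|\log n!-\tfrac12\log(2\pi n)-n\log n+n-s_r(1/n)\big|
 \le\frac1{12n}\Big(\frac r{\pi n}\Big)^{2r}.
\end{equation}
Define
\begin{align*}
 \psi(u)&=\frac{u+u^2/2-(1+u)\log(1+u)}{u^2}=\sum_{j\ge1}\frac{(-1)^{j+1}u^j}{(j+1)(j+2)},\\
 f(b,y)&=y^2\psi(by)-\tfrac12\log(1+by)-s_r\Big(\frac{b^2}{1+by}\Big).
\end{align*}
The function $f$ is analytic for $|by|<1$. By the binomial series, the coefficient of $b^j$ in
$f$ is $\ell_j(y)$ for $1\le j\le4r+1$. Taylor's formula and \eqref{eq:sr} show that, for
complex $b,y$ with $r|b|^2\le1/2$ and $|by|\le1/2$,
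\begin{equation}\label{eq:cell}
 \Big|f(b,y)-\sum_{1\le j<J}b^j\ell_j(y)\Big|\le C|b|^J(1+|y|)^{J+2},\qquad J=1,2,3,4.
\end{equation}
Put
\[
 L(t)=s_r(t^2/N)+\sum_{i=1}^mf(ta_i,x_i),\qquad F(t)=e^{L(t)}.
\]
By \eqref{eq:Q}, the first $r$ Taylor coefficients of $F$ are $Q_0,\dots,Q_{r-1}$. Apply
\eqref{eq:stirling} to $N!$ and to each $k_i!$, using $k_i=Np_i(1+a_ix_i)$ and
$\sum_iNp_ia_ix_i=0$. This gives
\begin{equation}\label{eq:RF}
 |\log R-L(1)|\le2\sigma^2(r/\lambda)^{2r}\qquad\text{if }\max_i|a_ix_i|\le1/2.
\end{equation}

For any real $x$, we have $a_i^2x_i^2\le\sqrt{V/r}\sqrt{r/\lambda}\le\tau^2/4$. On the disc
$|t|\le1/(2\tau)$ we therefore have $|ta_ix_i|\le1/4$ and $r|ta_i|^2\le1/4$. By \eqref{eq:sr}
and \eqref{eq:cell} with $J=2$,
\[
 |L(t)|\le|t||W|+C|t|^2V\le Cr
\]
on this disc. The $j$th Taylor coefficient of $F$ is thus at most $e^{Cr}(2\tau)^j$ in modulus.
In particular,
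\begin{equation}\label{eq:Sbound}
 |S_r|\le C^r(1+\tau)^r\qquad\text{for all real }x,
\end{equation}
which proves \eqref{eq:local} when $\tau>1/4$.

If $\tau\le1/4$, summing the coefficients of order at least $r$ gives
$|F(1)-S_r|\le2e^{Cr}(2\tau)^r$. Since $6\sigma^2\le V\le r\tau^2$, the bound in \eqref{eq:RF}
is at most $r\tau^{4r+2}\le\tau^r$. Hence $|R-F(1)|\le2e^{Cr}\tau^r$, and \eqref{eq:local}
follows.
\end{proof}

Theorem~\ref{thm:local}, the moment bounds in Lemma~\ref{lem:moments} and the Cauchy--Schwarz
inequality show that, if $\sigma^2\le\lambda$ and $r\le\lambda/32$, then
\begin{equation}\label{eq:upper}
 \av{h\,|R-S_r|}\le(C\eps)^r\av{(1+R)h}^{1/2}\qquad\text{for all }h:\Z^d\to[0,1].
\end{equation}
This will control the error outside the bulk. Inside the bulk, we compare $F$ with
\[
 F_0(t)=e^{tW-t^2\sigma^2/2},\qquad\text{and we write}\qquad D(t)=L(t)-tW+t^2\sigma^2/2.
\]
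Fix a smooth function $\omega:\R\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside
$[-2,2]$. In the next proof, the constraint $\sum_ik_i=N$ is handled by Fourier inversion.
Conditioning independent cells on their sum is a classical device; see \citet{Morris} and
\citet{Holst}.

\begin{lemma}\label{lem:bulk}
There are absolute constants $\eta\in(0,1/6]$ and $c>0$ with the following property. Let
$\rho>0$, and suppose that
\[
 \sigma^2\le\lambda,\qquad r\rho^2\le\lambda/2,\qquad
 \gamma:=\rho(\sigma^2/\lambda)^{1/4}+1/\lambda\le c.
\]
Let $\chi=\prod_i\omega(\rho a_ix_i/\eta)$. For complex $w,t$ with $|w|,|t|\le\rho$ and for
$\iota_1,\iota_2\in\{0,1\}$,
\begin{align}
 \av{\chi\,e^{wW+\iota_1D(t)+\iota_2D(\bar t)}}&=e^{w^2\sigma^2/2}\big(1+O(\gamma^{1/2})\big),
 \label{eq:laplace}\\
 \av{\chi\,|F(t)-F_0(t)|}&\le C\gamma^{1/4}e^{\sigma^2(\Im t)^2/2}.\label{eq:FF0}
\end{align}
\end{lemma}

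\begin{proof}
Put $b_i=\rho a_i$. Then $\sum_ib_i^4\le6\gamma^4$, $b_i\le2\gamma$ and
$\sum_ia_i^6\le6\gamma$. The term $s_r(t^2/N)$ in $D(t)$ is a constant of size $O(\gamma)$, so
we may omit it in proving \eqref{eq:laplace}. The left side is then $\av{\prod_ih_i(x_i)}$,
where
\begin{gather*}
 h_i(y)=\omega(b_iy/\eta)e^{g_i(y)},\qquad
 g_i(y)=wa_i\ell_1(y)+\iota_1D_i(t,y)+\iota_2D_i(\bar t,y),\\
 D_i(t,y)=f(ta_i,y)-ta_i\ell_1(y)+t^2a_i^2/12.
\end{gather*}

\emph{One cell.} We take $c\le\eta/2$, so that $b_i\le\eta$. For complex $y$ with
$b_i|y|\le3\eta$, \eqref{eq:cell} gives
$|g_i(y)|\le Cb_i(1+|y|)^3\le4C\eta(1+|y|)^2$. Fix $\eta$ so that $4C\eta\le1/40$. Apply
Cauchy's estimates to $e^{g_i}-1$ on unit discs centred in the support of $h_i$, and use
$\ind_{\{b_i|y|\ge\eta\}}\le(b_i|y|/\eta)^J$ with $J=1$ for the cutoff. This gives
\begin{equation}\label{eq:hder}
 |(h_i-1)^{(n)}(y)|\le Cb_ie^{y^2/4},\qquad y\in\R,\quad0\le n\le8.
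\end{equation}
Using $J=4$, both for the cutoff and in \eqref{eq:cell}, we also get
\[
 h_i=1+wa_i\ell_1+\tfrac12w^2a_i^2\ell_1^2
 +(\iota_1t^2+\iota_2\bar t^{\,2})a_i^2\big(\ell_2+\tfrac1{12}\big)+A_i+O(b_i^4e^{y^2/4}),
\]
where $A_i$ is an odd polynomial of degree at most nine with coefficients $O(b_i^3)$. Let
$J_i(u)=\EE[h_i(Z)e^{\ii uZ}]$. Since $\EE\ell_1(Z)=\EE Z\ell_1(Z)=0$, $\EE\ell_1(Z)^2=1/6$ and
$\EE\ell_2(Z)=-1/12$,
\[
 J_i(0)=1+w^2a_i^2/12+O(b_i^4),\qquad J_i'(0)=O(b_i^2).
\]
By \eqref{eq:hder} and eight integrations by parts, $J_i(u)-e^{-u^2/2}$ and its first two
derivatives are $O(b_i(1+|u|)^{-8})$.

\emph{Passing to the lattice.} By Poisson summation,
\[
 \widetilde J_i(u):=a_i\sum_{y\in a_i(\Z-Np_i)}h_i(y)\phi(y)e^{\ii uy}
 =\sum_{\nu\in\Z}e^{2\pi\ii\nu Np_i}J_i(u+2\pi\nu/a_i).
\]
From now on let $|u|\le\pi/a_i$. The terms with $\nu\ne0$ contribute
$O(a_i^8)=O(a_i^6/(1+u^2))$ to $\widetilde J_i$ and to its first two derivatives. Consequently,
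\begin{equation}\label{eq:mass}
 \prod_i\widetilde J_i(0)=e^{w^2\sigma^2/2}(1+O(\gamma)).
\end{equation}
Set $\Delta_i(u)=\widetilde J_i(u)/\widetilde J_i(0)-e^{-u^2/2}$ and $\delta_i=b_i^2+a_i^6$, so
that $\sum_i\delta_i^2\le C\gamma^2$. We have $\Delta_i(0)=0$, $|\Delta_i'(0)|\le C\delta_i$ and
$|\Delta_i|+|\Delta_i''|\le C\gamma/(1+u^2)$. Treating $|u|\le1$ and $|u|>1$ separately, we find
\begin{equation}\label{eq:Delta}
 |\Delta_i(u)|\le\frac{C(\delta_i|u|+\gamma u^2)}{(1+u^2)^2}
 \le\frac{C\delta_i^2+u^2/4}{(1+u^2)^2}
\end{equation}
when $\gamma$ is small. Since $e^{-u^2/2}\le(1+u^2/2)^{-1}$, it follows that
\begin{equation}\label{eq:majorant}
 e^{-u^2/2}+|\Delta_i(u)|\le\frac{1+C\delta_i^2}{1+u^2/4}.
\end{equation}

\emph{The constraint.} The condition $\sum_ik_i=N$ reads $\sum_ix_i/a_i=0$. Therefore
\[
 \av{\textstyle\prod_ih_i(x_i)}=\frac1{\sqrt{2\pi}}\int_{|v|\le\pi\sqrt N}
 \prod_i\widetilde J_i(v\sqrt{p_i})\,\rd v.
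\]
Note that $\prod_i(1+p_iv^2/4)\ge1+v^2/4$. Telescoping the product and using \eqref{eq:Delta}
and \eqref{eq:majorant}, we obtain
\[
 \bigg|\prod_i\frac{\widetilde J_i(v\sqrt{p_i})}{\widetilde J_i(0)}-e^{-v^2/2}\bigg|
 \le\frac C{1+v^2}\sum_i\big(\delta_i\sqrt{p_i}\,|v|+\gamma p_iv^2\big)\le C\gamma.
\]
By \eqref{eq:majorant}, the left side is also at most $C/(1+v^2)$. Its integral is thus
$O(\gamma^{1/2})$. The normal tail beyond $\pi\sqrt N$ is $O(1/N)=O(\gamma)$. Together with
\eqref{eq:mass}, this proves \eqref{eq:laplace}.

Finally, take $w=\Re t$ in \eqref{eq:laplace} and note that $D(\bar t)=\overline{D(t)}$.
Expanding the square gives
\[
 \av{\chi|F_0(t)|}\le Ce^{\sigma^2(\Im t)^2/2},\qquad
 \av{\chi|F_0(t)|\,|e^{D(t)}-1|^2}\le C\gamma^{1/2}e^{\sigma^2(\Im t)^2/2}.
\]
Since $F=F_0e^D$, the Cauchy--Schwarz inequality yields \eqref{eq:FF0}.
\end{proof}

We next choose a contour. With $\rho_0=\sqrt r/\sigma$, we have
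\begin{equation}\label{eq:Omega}
 \Omega=\frac{e^{r/2}}{\sqrt r}\,\rho_0^{-r}\frac{\rho_0}{\sqrt{1+\rho_0^2}}.
\end{equation}
Let $\rho_1$ be whichever of $\rho_0$ and $(1+1/r)\rho_0$ is farther from $1$. On the circle
$|t|=\rho_1$, consider the complex measure $\rd\mu=\rd t/(2\pi\ii\,t^r(t-1))$. For $g$ analytic
on the closed disc, the residue theorem gives
\begin{equation}\label{eq:residue}
 \int g\,\rd\mu=\ind_{\{\rho_1>1\}}g(1)-\sum_{j<r}\frac{g^{(j)}(0)}{j!}.
\end{equation}
For $t=\rho_1e^{\ii\theta}$ we have $|t-1|\ge\max(1,\rho_1)\max\{|\sin\theta|,1/(8r)\}$. Hence
$|t/(t-1)|\le C\min(1,\rho_0)(1+r\cos^2\theta)$. Moreover,
$e^{\sigma^2\rho_1^2/2}\rho_1^{-r}=e^{r/2+O(1/r)}\rho_0^{-r}$. It follows that
\begin{equation}\label{eq:mudensity}
 e^{\sigma^2(\Im t)^2/2}|\rd\mu|
 \le C\Omega\sqrt r\,(1+r\cos^2\theta)e^{-(r/2)\cos^2\theta}\,\rd\theta.
\end{equation}
Since $\sigma|\Re t|\le2\sqrt r|\cos\theta|$, we conclude that
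\begin{equation}\label{eq:mu}
 \rho_1\le C\rho_0,\qquad \int e^{\sigma^2(\Im t)^2/2+\sigma|\Re t|}\,|\rd\mu|\le C\Omega.
\end{equation}
Define $\Psi(y)=\int e^{\sigma ty-\sigma^2t^2/2}\,\rd\mu(t)$. By \eqref{eq:residue},
\begin{equation}\label{eq:PsiM}
 \big|\EE|\Psi(Z)|-\cM_r(\sigma)\big|\le\ind_{\{\rho_1<1\}}.
\end{equation}
For real $y$, the modulus of the integrand defining $\Psi$ is
$\exp\{y\sigma\Re t-(\sigma\Re t)^2/2+\sigma^2(\Im t)^2/2\}$. So \eqref{eq:mu} implies
\begin{equation}\label{eq:Psi}
 |\Psi(y)|+r^{-1/2}|\Psi'(y)|\le C\Omega e^{y^2/2},\qquad
 \EE\big[e^{|Z|}|\Psi(Z)|\big]\le C\Omega.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
By Lemma~\ref{lem:model}, it suffices to show that $\cE_r=\cM_r(\sigma)+o(\Omega)$. Put
$\kappa=r^2/(\lambda\sigma^2)$. Since $\sigma^2\le\lambda$,
\[
 r/\lambda=\kappa\rho_0^{-2}\le\sqrt\kappa,\qquad \eps^2=(1+\kappa)\rho_0^{-2},\qquad
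 \Omega\ge c\kappa^{1/4}\rho_0^{-r}.
\]
We use Lemma~\ref{lem:bulk} with $\rho=\kappa^{-1/8}\rho_0$. This is allowed because
$r\rho^2/\lambda=\kappa^{3/4}$ and $\gamma\le2\kappa^{1/8}$ both tend to zero.

\emph{Step 1: reduction to two cases.} We may pass to subsequences. Suppose that $\rho_1<1$ and
$\Omega$ is bounded. Then $\sigma>1$, and $r$ is bounded by \eqref{eq:Omega}. Again by
\eqref{eq:Omega}, we may assume either that $\sigma$ is bounded, or that $r=1$ and
$\sigma\to\infty$.

If $r=1$ and $\sigma\to\infty$, Lemma~\ref{lem:moments} and Chebyshev's inequality show that
$\{W>\sigma^2/2\}$ has $\varphi$-mass $O(\sigma^{-2})$ and $p_N$-mass $1-O(\sigma^{-2})$. Also
$\av{1}\to1$ by Lemma~\ref{lem:lattice}. Hence $\cE_1\to2$. The same is true of
$\cM_1(\sigma)=\int|\phi(y-\sigma)-\phi(y)|\,\rd y$, so this case is settled.

If $\sigma$ is bounded, replace $\rho_1$ by $2$. Then \eqref{eq:residue} and
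\eqref{eq:mu}--\eqref{eq:Psi} remain true, with constants depending on the sequence. These are
the only properties of the contour used below. We are therefore left with the cases
\[
 \text{(a) }\rho_1>1,\qquad\qquad\text{(b) }\rho_1<1\text{ and }\Omega\to\infty.
\]

\emph{Step 2: outside the bulk.} We have $1-\chi\le\sum_i(\rho a_ix_i/\eta)^{8r}$ and
$\sum_ia_i^{8r}\le6\sigma^2\lambda^{1-4r}$. By Lemma~\ref{lem:moments},
\[
 \av{(1+R)(1-\chi)}\le(Cr\rho^2/\lambda)^{4r}\lambda\sigma^2\le C^r\kappa^{3r-1}
 \le(C\kappa^2)^r.
\]
Thus \eqref{eq:upper} gives $\av{(1-\chi)|R-S_r|}\le(C\kappa/\rho_0)^r=o(\Omega)$.

\emph{Step 3: inside the bulk.} Where $\chi\ne0$, the function $F$ is analytic on $|t|\le\rho$,
and $\rho\ge\rho_1$ eventually. By \eqref{eq:FF0}, \eqref{eq:residue} and \eqref{eq:mu},
\[
 \av{\chi\,\big|\ind_{\{\rho_1>1\}}F(1)-S_r-\Psi(W/\sigma)\big|}\le C\gamma^{1/4}\Omega.
\]
In case (b), $\av{\chi R}\le1=o(\Omega)$. In case (a), $\rho\ge1$ and $\rho_0$ is bounded below.
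So \eqref{eq:RF} applies where $\chi\ne0$, and its right side is at most
$2r(r/\lambda)^r\le(C\kappa/\rho_0)^r$. This is both $o(1)$ and $o(\Omega)$. Since $\av{R}=1$,
we get $\av{\chi|R-F(1)|}=o(\Omega)$. In both cases,
\begin{equation}\label{eq:reduced}
 \cE_r=\int|\Psi|\,\rd\Lambda+o(\Omega),
\end{equation}
where $\Lambda$ is the image under $W/\sigma$ of the measure on $\Z^d$ with masses
$\chi\varphi$.

\emph{Step 4: replacing $\Lambda$ by the normal law.} Let $U=\sigma\rho=\kappa^{-1/8}\sqrt r$.
By \eqref{eq:laplace},
\begin{equation}\label{eq:Lambda}
 \int e^{zy}\,\rd\Lambda(y)=e^{z^2/2}\big(1+O(\gamma^{1/2})\big),\qquad
 z\in\mathbb C,\quad|z|\le U.
\end{equation}
Taking $z=\sigma\Re t\pm1$ and using \eqref{eq:mu}, we get
$\int e^{|y|}|\Psi|\,\rd\Lambda\le C\Omega$. Fix $A\ge1$ and put
$h(y)=\omega(y/A)|\Psi(y)|/\Omega$. Replacing $|\Psi|/\Omega$ by $h$ changes its integral by
$O(e^{-A})$, both under $\Lambda$ and, by \eqref{eq:Psi}, under the normal law. Also by
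\eqref{eq:Psi}, $\int h(y)\,\rd y\le C_A$ and $h$ has Lipschitz constant at most $C_A\sqrt r$.

Let $q$ be the probability density proportional to $(\sin(y/4)/y)^4$. It has a finite first
moment, and its Fourier transform vanishes outside $[-1,1]$. Let $h_U$ be the convolution of $h$
with $Uq(U\,\cdot)$. Then $\|h-h_U\|_\infty\le C_A\sqrt r/U\to0$. The Fourier transform of $h_U$
is bounded by $C_A$ and supported in $[-U,U]$. Fourier inversion and \eqref{eq:Lambda} give
\[
 \Big|\int h_U\,\rd\Lambda-\EE h_U(Z)\Big|\le C_A\gamma^{1/2}\int e^{-u^2/2}\,\rd u\to0.
\]
Letting $A\to\infty$, we obtain $\int|\Psi|\,\rd\Lambda=\EE|\Psi(Z)|+o(\Omega)$. The theorem
now follows from \eqref{eq:PsiM} and \eqref{eq:reduced}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Theorem~\ref{thm:exact} holds along arbitrary sequences. Hence there is an absolute
$\kappa_0\in(0,1)$ such that $\cE_r\asymp\Omega$ whenever $\sigma^2\le\lambda$ and
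$\kappa=r^2/(\lambda\sigma^2)\le\kappa_0$. In this case $\eps\asymp1/\rho_0$, and both bounds
follow from \eqref{eq:Omega}.

Suppose that $\kappa>\kappa_0$. If $c_0$ is small, then
$r/\lambda\le\eps^2\le(1+1/\kappa_0)r/\lambda\le1$. The upper bound follows from
\eqref{eq:upper} with $h=1$ and Lemma~\ref{lem:lattice}. It remains to prove that
$\cE_r\ge(cr/\lambda)^{r/2}$. We use the characteristic function of the smallest cell.

Choose $i$ with $Np_i=\lambda$, and write $p_*=p_i\le1/3$ and $a=a_i$. On $|z|\le1/2$, the
function $\mathcal K(z)=\log(1-p_*+p_*e^z)-p_*z$ is analytic and $O(p_*)$. For $u>0$, put
\[
 \Phi(t)=\exp\{Nt^{-2}\mathcal K(\ii uat)\}=\sum_{j\ge0}\Phi_jt^j,\qquad|uat|\le1/2.
\]
If $ua\le1/2$, then $\Phi(1)=\av{Re^{\ii ux_i}}$. We claim that
\begin{equation}\label{eq:coeff}
 \Phi_j=\EE[Q_j(G)e^{\ii uG_i}].
\end{equation}
Each side is $N^{-j/2}$ times a number independent of $N$. Fix the weights, $u$ and $n$, and let
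$N\to\infty$. By \eqref{eq:upper} and Lemma~\ref{lem:lattice},
$\Phi(1)=\sum_{j<n}\EE[Q_j(G)e^{\ii uG_i}]+O_{p,u,n}(N^{-n/2})$. Uniqueness of asymptotic
expansions proves \eqref{eq:coeff}.

We return to the given parameters. Expanding $\mathcal K$ to third order gives
\[
 \log\Phi(t)=-\tfrac12(1-p_*)u^2+\alpha t+O(a^2u^4|t|^2),\qquad
 \alpha=\tfrac16(1-p_*)(1-2p_*)a(\ii u)^3,
\]
and $au^3/27\le|\alpha|\le au^3/6$. Take $u=A\sqrt r$ and $t_0=r/\alpha$, where $A$ is a large
constant. Then $|uat_0|\le27/A^2$ and $|t_0|^{-1}\asymp A^3\sqrt{r/\lambda}$. For $|w|\le3$,
\[
 \Phi(t_0w)=e^{-(1-p_*)u^2/2}e^{rh(w)},\qquad h(w)=w+O(A^{-2}).
\]
Fix $A$ large, and then $c_0$ small, so that $|t_0|>3$, $ua\le1/2$, and Lemma~\ref{lem:saddle}
applies to $h$ and $g(w)=(1-1/(t_0w))^{-1}$. Cauchy's formula on $|t|=|t_0|$ and that lemma give
\[
 \Big|\Phi(1)-\sum_{j<r}\Phi_j\Big|
 =\frac{e^{-(1-p_*)u^2/2}}{|t_0|^r}
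 \bigg|\frac1{2\pi\ii}\oint_{|w|=1}\frac{e^{rh(w)}g(w)}{w^{r+1}}\,\rd w\bigg|
 \ge\Big(\frac{cr}\lambda\Big)^{r/2}.
\]
Here $c$ depends only on $A$. By \eqref{eq:Sbound} and Lemma~\ref{lem:moments},
$\|S_r(G)\|_2\le C^r$. Since $\deg S_r\le3r$, Lemma~\ref{lem:lattice} and \eqref{eq:coeff} give
\[
 \Big|\av{S_re^{\ii ux_i}}-\sum_{j<r}\Phi_j\Big|\le C^re^{-\lambda/2}
 \le\Big(\frac{Cr}\lambda\Big)^r.
\]
After decreasing $c_0$, this is at most half of the preceding lower bound. We conclude with
$\cE_r\ge\big|\av{(R-S_r)e^{\ii ux_i}}\big|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:break}]
The integral equals $\EE|S_{j+1}(G)|$. Since $\deg\ell_n=n+2<3n$ for $n\ge2$, the polynomial
$S_{j+1}$ has degree at most $3j$, and its homogeneous part of that degree is $T^j/j!$, where
$T(x)=\sum_ia_ix_i^3/6$.

Order the cells by increasing weight and group them into consecutive triples, leaving out at
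most two cells at the end. Consider a triple of total weight $P$ with first cell $i$, and put
$\theta=p_i/P\le1/3$. Let $v$ be supported on the triple, with $v_i=\sqrt{1-\theta}$ and
$v_n=-\sqrt{\theta p_n/(P(1-\theta))}$ for its other two cells. Then $v$ is a unit vector in
$\cH$, and
\[
 T(v)=\frac{a_i(1-2\theta)}{6\sqrt{1-\theta}}\ge\frac{a_i}{18}.
\]
Call these vectors $v^{(l)}$ and put $\alpha_l=T(v^{(l)})$. By the ordering,
$\alpha_1^2\ge c/\lambda$ and $\sum_l\alpha_l^2\ge c\sigma^2$. The supports are disjoint, so
$T(\sum_ly_lv^{(l)})=\sum_l\alpha_ly_l^3$.

Complete the $v^{(l)}$ to an orthonormal basis of $\cH$ and expand $S_{j+1}$ in products of
Hermite polynomials. In degree $3j$, the Hermite coefficients equal the monomial coefficients.
So for $\sum_ln_l=j$, the coefficient of $\prod_lH_{3n_l}(y_l)$ is
$\prod_l\alpha_l^{n_l}/n_l!$. Using orthogonality and $(3n)!\ge(n!)^3$, we get
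\[
 \|S_{j+1}(G)\|_2^2\ge\sum_{\sum_ln_l=j}\ \prod_l\alpha_l^{2n_l}n_l!
 \ge\max\Big\{j!\,\alpha_1^{2j},\ \frac1{j!}\Big(\sum_l\alpha_l^2\Big)^j\Big\}
 \ge(c\eps_j)^{2j}.
\]
The first inequality of the theorem follows from \eqref{eq:hyper} below. The others follow from
$\eps_j^2\ge2\sqrt{\sigma^2/\lambda}$, $\sigma^2\ge m^2/(6N)$ and $\lambda\le N/m$.
\end{proof}

\appendix
\section{Technical lemmas}

For a polynomial $P$ of degree at most $n$, Gaussian hypercontractivity states that
$\|P(G)\|_4\le3^{n/2}\|P(G)\|_2$; see \citet[Theorem~5.10]{Janson}. By H\"older's inequality,
\begin{equation}\label{eq:hyper}
 \|P(G)\|_2\le3^n\|P(G)\|_1.
\end{equation}
The first lemma compares lattice sums with normal integrals, uniformly in the dimension.

\begin{lemma}[Lattice sums]\label{lem:lattice}
Suppose that $\lambda\ge\max(1,\sigma^2)$. Let $P$ be a polynomial of degree at most $n$, and
let $\xi\in\R^m$ have Euclidean norm $|\xi|\le\sqrt\lambda$. Then
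\[
 \big|\av{P(x)e^{\ii\xi\cdot x}}-\EE[P(G)e^{\ii\xi\cdot G}]\big|
 \le C2^ne^{-\lambda/2}\|P(G)\|_2.
\]
In particular, $\av{P}\le C\,\EE P(G)$ if $P\ge0$ and $n\le\lambda/4$.
\end{lemma}

\begin{proof}
We may replace $\xi$ by its projection on $\cH$. For $z\in\cH$, the projection of
$e^{\ii z\cdot G}$ on the polynomials of degree at most $n$ has squared norm
$e^{-|z|^2}\sum_{l\le n}|z|^{2l}/l!\le2^ne^{-|z|^2/2}$. Hence
$|\EE[P(G)e^{\ii z\cdot G}]|\le2^ne^{-|z|^2/4}\|P(G)\|_2$. By Poisson summation on $\Z^d$, the
difference in the lemma is at most
\[
 2^n\|P(G)\|_2\sum_{\nu\in\Z^d\setminus\{0\}}e^{-|\xi+z_\nu|^2/4},\qquad
 (z_\nu)_i=2\pi\sqrt{Np_i}\,(\nu_i-\bar\nu),
\]
where $\nu_m=0$ and $\bar\nu=\sum_ip_i\nu_i$. Obtain $\nu'\in\Z^m$ by subtracting from all
coordinates an integer nearest to $\bar\nu$. The map $\nu\mapsto\nu'$ is injective,
$\nu'\ne0$, and $|\nu_i-\bar\nu|\ge|\nu_i'|/2$. Therefore
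$|\xi+z_\nu|\ge(\pi-1)(\sum_iNp_i\nu_i'^2)^{1/2}$, and the sum over $\nu$ is at most
$\prod_i(1+3e^{-Np_i})-1$. This is $O(e^{-\lambda/2})$, because
\[
 \sum_ie^{-Np_i}\le\lambda e^{-\lambda}\sum_ia_i^2\le6\lambda^2e^{-\lambda}.
\]
The last assertion follows from \eqref{eq:hyper} and $6^{1/4}<e^{1/2}$.
\end{proof}

The next bounds are used in \eqref{eq:upper} and in the proofs of Theorems~\ref{thm:two}
and~\ref{thm:exact}.

\begin{lemma}[Moments]\label{lem:moments}
If $\sigma^2\le\lambda$ and $1\le r\le\lambda/32$, then
\begin{gather*}
 \av{W^{2r}}+\av{R(W-\sigma^2)^{2r}}\le(Cr\eps)^{2r},\qquad
 \av{(1+R)x_i^{8r}}\le(Cr)^{4r},\\
 \EE\,\tau(G)^{2r}+\av{\tau^{2r}}+\av{R\,\ind_{\{\tau>1/4\}}}\le(C\eps)^{2r}.
\end{gather*}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:lattice}, bounds on the moments of $W$, $V$ and $x_i$ under the law of $G$
transfer to $\av{\cdot}$ up to degree $8r$. So let $X$ be either $G$ or $x(K)$. Let $X'$ have
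independent coordinates, which are standard normal in the first case, and standardized Poisson
variables with parameters $Np_i$ in the second. Bernstein's inequality gives
\begin{equation}\label{eq:bernstein}
 \|X_i\|_n+\|X_i'\|_n\le C(\sqrt n+a_in)\le C\sqrt n,\qquad1\le n\le8r.
\end{equation}
This proves the bound on $x_i^{8r}$.

The vector $X$ is distributed as $X'$ conditioned on $\sum_i\sqrt{p_i}X_i'=0$. If
$P_I=\sum_{i\in I}p_i\le1/2$, then the law of $(X_i)_{i\in I}$ has density at most $C$ with
respect to that of $(X_i')_{i\in I}$. Indeed, the density is at most $(1-P_I)^{-1/2}$ in the
normal case, and at most
$\sup_n\PP(\mathrm{Poi}(N(1-P_I))=n)/\PP(\mathrm{Poi}(N)=N)\le C$ in the Poisson case. By
cutting at a median of the weights, we partition the cells into two such sets $I$ and one single
cell.

For independent variables $Y_i$, an integer $q\ge1$ and $z>0$, the multinomial formula gives
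\begin{equation}\label{eq:gen}
 \Big|\EE\Big(\sum_iY_i\Big)^q\Big|
 \le q!\,z^{-q}\exp\Big\{\sum_i\sum_{n=1}^q\frac{z^n|\EE Y_i^n|}{n!}\Big\}.
\end{equation}
First take $Y_i=a_i(\ell_1(X_i')-\EE\ell_1(X_i'))$ for $i\in I$, with $q=2r$ and $z=c/\eps$. By
\eqref{eq:bernstein}, $z^n|\EE Y_i^n|/n!\le(Cza_i\sqrt n)^n$, and $Cza_i\sqrt n\le1/2$ if $c$ is
small. The term $n=1$ vanishes. So the exponent in \eqref{eq:gen} is at most
$Cz^2\sigma^2\le Cr$, and the moment is at most $(Cr\eps)^{2r}$.

Next take $Y_i=a_i^2(1+X_i'^4)$, with $q=r$ and $z=c/\eps^2$. Now
$z^n\EE Y_i^n/n!\le(Cza_i^2n)^n$ and $Cza_i^2n\le1/2$. The exponent is at most
$Cz\sigma^2\le Cr$, and the moment is at most $(Cr\eps^2)^r$.

By \eqref{eq:bernstein}, the single cell contributes at most $Ca_ir^{3/2}\le Cr\eps$ and
$Ca_i^2r^2\le Cr\eps^2$ to the respective norms. The total centring
$\bar W=\sum_ia_i\EE\ell_1(X_i')$ is $0$ in the normal case and $\sigma^2$ in the Poisson case.
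Minkowski's inequality gives
\[
 \|W(X)-\bar W\|_{2r}\le Cr\eps,\qquad\|V(X)\|_r\le Cr\eps^2.
\]
This proves every claim except the one on $\av{R\,\ind_{\{\tau>1/4\}}}$. That claim is trivial
if $\eps>1$. If $\eps\le1$, then $\sigma^2/r\le\eps$, so $\av{R\tau^{2r}}\le(C\eps)^{2r}$, and
Markov's inequality applies.
\end{proof}

The next lemma evaluates $\cM_r(\sigma)$ by the usual saddle point method for Hermite
polynomials. It uses the contour and the function $\Psi$ of
\eqref{eq:Omega}--\eqref{eq:Psi}, which depend only on $r$ and $\sigma$.

\begin{lemma}[The normal shift model]\label{lem:model}
We have $\cM_r(\sigma)\asymp\Omega_r(\sigma)$ for all $r\ge1$ and $\sigma>0$. As $r\to\infty$,
the ratio $\cM_r(\sigma)/\Omega_r(\sigma)$ tends to $(2/\pi)^{3/2}$, uniformly in $\sigma$.
\end{lemma}

\begin{proof}
Let $r\to\infty$, with $\sigma$ varying arbitrarily. Put
$\varrho=\sigma\rho_1=\sqrt r+O(r^{-1/2})$. The two half circles give conjugate contributions
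to $\Psi(y)$. On the upper one, write $t=\ii\rho_1e^{\ii v/\sqrt r}$. For bounded $v$ and $y$,
\[
 e^{\sigma ty-\sigma^2t^2/2}\,t^{-r}
 =(\ii\rho_0)^{-r}e^{r/2}\,e^{\ii\varrho y-yv-v^2+o(1)},\qquad
 \frac t{t-1}=\frac{\ii\rho_0}{\ii\rho_0-1}(1+o(1)).
\]
The bound \eqref{eq:mudensity} justifies dominated convergence in $v$. Since
$\int e^{-yv-v^2}\rd v=\sqrt\pi\,e^{y^2/4}$, we obtain, locally uniformly in $y$,
\[
 \Psi(y)/\Omega=\pi^{-1/2}e^{y^2/4}\cos(\varrho y+\vartheta)+o(1),
\]
where the phase $\vartheta$ does not depend on $y$. The tails are controlled by \eqref{eq:Psi}.
The mean value of $|\cos|$ is $2/\pi$ and $\EE e^{Z^2/4}=\sqrt2$, so
$\EE|\Psi(Z)|/\Omega\to(2/\pi)^{3/2}$. When $\rho_1<1$ we have $\Omega\ge e^{r/2}/\sqrt{2r}$, so
the error in \eqref{eq:PsiM} is negligible. This proves the second assertion.

For fixed $r$, the ratio is a positive continuous function of $\sigma$. As $\sigma\to0$,
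$\cM_r(\sigma)\sim\sigma^r\EE|H_r(Z)|/r!$. As $\sigma\to\infty$, $\cM_1(\sigma)\to2$, and
$\cM_r(\sigma)\sim\sigma^{r-1}\EE|H_{r-1}(Z)|/(r-1)!$ for $r\ge2$. The ratio thus has positive
finite limits at both ends, and the first assertion follows.
\end{proof}

The last lemma rules out cancellation in the contour integral used for the lower bound of
Theorem~\ref{thm:two}.

\begin{lemma}[A perturbed saddle point]\label{lem:saddle}
There are absolute constants $\eta_1,c>0$ with the following property. If $h$ and $g$ are
analytic on $1/3\le|w|\le3$ and satisfy $|h(w)-w|\le\eta_1$ and $|g(w)-1|\le\eta_1$ there, then
\[
 \bigg|\frac1{2\pi\ii}\oint_{|w|=1}\frac{e^{rh(w)}g(w)}{w^{r+1}}\,\rd w\bigg|\ge c
 \qquad\text{for all integers }r\ge1.
\]
\end{lemma}

\begin{proof}
By Cauchy's estimates and Rouch\'e's theorem, $wh'(w)=1$ has a root $w_0=1+O(\eta_1)$. The
function $b(v)=h(w_0v)-h(w_0)-(v-1)$ is $O(\eta_1)$ on $1/2\le|v|\le2$, and $b(1)=b'(1)=0$.
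Hence $|b(v)|\le C\eta_1|v-1|^2$ on $|v|=1$. Moving the contour to $|w|=|w_0|$ turns the
integral into
\[
 e^{rh(w_0)}w_0^{-r}\cdot\frac1{2\pi\ii}\oint_{|v|=1}
 \frac{e^{r(v-1)}\,e^{rb(v)}g(w_0v)}{v^{r+1}}\,\rd v.
\]
If $e^{rb(v)}g(w_0v)$ is replaced by one, the second factor becomes
$e^{-r}r^r/r!\ge1/(e\sqrt r)$. On the unit circle, $\Re(v-1)=-|v-1|^2/2$. For small $\eta_1$,
the replacement therefore costs at most
\[
 C\eta_1\oint(1+r|v-1|^2)e^{-r|v-1|^2/4}\,|\rd v|\le\frac{C\eta_1}{\sqrt r}
 \le\frac1{2e\sqrt r}.
\]
Finally, $|e^{rh(w_0)}w_0^{-r}|\ge e^{r/2}\ge\sqrt r$ for small $\eta_1$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Abramowitz and Stegun(1964)]{AS}
Abramowitz, M. and Stegun, I.~A. (1964).
\emph{Handbook of Mathematical Functions}. National Bureau of Standards.

\bibitem[Arenbaev(1976)]{Arenbaev}
Arenbaev, N.~K. (1976). Asymptotic behavior of the multinomial distribution.
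\emph{Theory Probab. Appl.} 21, 805--810.

\bibitem[Bhattacharya and Ranga Rao(1976)]{BR}
Bhattacharya, R.~N. and Ranga Rao, R. (1976).
\emph{Normal Approximation and Asymptotic Expansions}. Wiley.

\bibitem[Carter(2002)]{Carter}
Carter, A.~V. (2002). Deficiency distance between multinomial and multivariate normal
experiments. \emph{Ann. Statist.} 30, 708--730.

\bibitem[Elezovi\'c(2026)]{Elezovic}
Elezovi\'c, N. (2026). Multinomial probabilities near the mode: integer modes and the complete
local expansion. arXiv:2609.20229.

\bibitem[Holst(1979)]{Holst}
Holst, L. (1979). Two conditional limit theorems with applications.
\emph{Ann. Statist.} 7, 551--557.

\bibitem[Janson(1997)]{Janson}
Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University Press.

\bibitem[Alexander Katsevich(2025)]{Kat25}
Katsevich, Alexander (2025). Saddle point approximation and central limit theorem for densities
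in high dimensions. arXiv:2510.21545.

\bibitem[Katsevich and Katsevich(2026)]{KK}
Katsevich, Alexander and Katsevich, Anya (2026). High-dimensional Laplace asymptotics up to the
concentration threshold. arXiv:2602.23151.

\bibitem[Anya Katsevich(2024)]{Kat24}
Katsevich, Anya (2024). The Laplace asymptotic expansion in high dimensions. arXiv:2406.12706.

\bibitem[Morris(1975)]{Morris}
Morris, C. (1975). Central limit theorems for multinomial sums.
\emph{Ann. Statist.} 3, 165--188.

\bibitem[Ouimet(2021)]{Ouimet}
Ouimet, F. (2021). A precise local limit theorem for the multinomial distribution and some
applications. \emph{J. Statist. Plann. Inference} 215, 218--233. arXiv:2001.08512.

\bibitem[Portnoy(1986)]{Portnoy}
Portnoy, S. (1986). On the central limit theorem in $\R^p$ when $p\to\infty$.
\emph{Probab. Theory Related Fields} 73, 571--583.

\bibitem[Siotani and Fujikoshi(1984)]{SF}
Siotani, M. and Fujikoshi, Y. (1984). Asymptotic approximations for the distributions of
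multinomial goodness-of-fit statistics. \emph{Hiroshima Math. J.} 14, 115--124.

\end{thebibliography}

\end{document}
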